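# A short proof of the linear-step solvability of folded concave sparse optimization with a Z-structured loss

Claude

*Autonomous unpublished manuscript*

**Abstract** Gómez, He and Pang showed that a directional stationary point of a folded concave sparsity problem can be found by solving linearly many smooth subproblems. In their setting, the loss is smooth and strongly convex, its gradient is a Z-function, and each regularizer is the minimum of a bounded number of smooth functions with ordered slopes. We give a short, self-contained proof of this theorem. It rests on one invariant: no right partial derivative of the objective is negative at an iterate. The proof applies to the original algorithm and does not use concavity. The theorem also asserts that the objective decreases. A two-variable example shows that this clause is false for the least subproblem solutions prescribed in the original algorithm. We prove it for convex subproblems, and in general for another choice of solutions that is always available. For a quadratic loss with a Stieltjes matrix, finite bounds, and regularizers with a bounded number of quadratic pieces, the same invariant proves the original $O(n^4)$ operation bound and gives a descent method that needs only $O(n^3)$ operations.

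**Keywords** Sparse optimization · Folded concave functions · Z-functions · Strong polynomiality

**Mathematics Subject Classification** 90C20 · 90C26 · 90C33

## 1 Introduction

In 1970, Chandrasekaran [2] solved the linear complementarity problem with a Z-matrix by a method in which the variables move in one direction only. The theory of least elements [4] explains this behavior, and the method was extended to nonlinear problems by Tamir [9] and to bounded variables by Pang [7]. Gómez, He and Pang [5] brought these ideas to sparse estimation. For a loss with the Z-property and a folded concave regularizer, they compute a directional stationary (d-stationary) point by two nested loops. The outer loop selects the signs of the variables and the inner loop selects the smooth pieces of the regularizer. Their main theorem bounds the total number of smooth subproblems linearly in the number of variables.

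The analysis in [5] treats the two loops separately, and treats differentiable and piecewise regularizers separately. Our goal is to replace it by a single induction. The observation is that a change of sign and a change of piece are the same event: a variable passes a kink of the objective from right to left. The iterates keep the right partial derivatives of the original objective nonnegative, and this property does not depend on the current signs or pieces.

One clause of the theorem, on descent of the objective, is false as printed. We give a counterexample and prove a corrected clause. The other assertions are proved as stated, under weaker assumptions. As in [5], "linear-step" refers to the number of smooth subproblems, and "strongly polynomial" to the number of exact arithmetic operations. The parametric $\ell_1$-problem of [5, Sect. 7] is a separate topic and is not considered.

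## 2 Problem formulation

Write $[n]\triangleq\{1,\dots,n\}$ and let $-\infty\le \ell_i<0<u_i\le\infty$ for $i\in[n]$. The problem is

$$
\underset{\ell\le x\le u}{\textbf{minimize}}\quad \varphi(x)\triangleq\theta(x)+\sum_{i=1}^n f_i(|x_i|). \tag{1}
$$

We make two assumptions.

- **(A1)** The function $\theta:\mathbb R^n\to\mathbb R$ is continuously differentiable and strongly convex, and $\nabla\theta$ is a *Z-function*: $\partial_i\theta$ is nonincreasing in $x_j$ for all $j\ne i$.
- **(A2)** For each $i$, with $r_i\triangleq\max(-\ell_i,u_i)$, there are breakpoints $0=\xi_{i0}<\dots<\xi_{i,K_i+1}=r_i$ and Lipschitz, continuously differentiable functions $\phi_{i1},\dots,\phi_{i,K_i+1}$ on $[0,r_i]$ such that
$$
f_i=\min_k\phi_{ik},\qquad f_i=\phi_{ik}\ \text{ on }[\xi_{i,k-1},\xi_{ik}],\qquad \phi_{i1}'\ge\dots\ge\phi_{i,K_i+1}'\ \text{ on }[0,r_i].
$$

The differentiable case of [5, Sect. 6.1] is $K_i=0$, and the piecewise case of [5, Sect. 6.2] is $K_i\ge1$. That paper also assumes concavity, monotonicity, and strict inequalities between the slopes at the breakpoints. We need none of these.

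The origin and the points $\pm\xi_{ik}$, $1\le k\le K_i$, cut $[\ell_i,u_i]$ into at most $2K_i+2$ closed intervals, called *pieces*. A *cell* is a product $C=I_1\times\dots\times I_n$ of pieces. Let $k_i$ be the index for which $|t|\in[\xi_{i,k_i-1},\xi_{ik_i}]$ for all $t\in I_i$. Let $B_C$ be the intersection of $[\ell,u]$ with the closed orthant containing $C$. The cell defines the smooth, possibly nonconvex subproblem

$$
\underset{x\in B_C}{\textbf{minimize}}\quad g_C(x)\triangleq\theta(x)+\sum_{i=1}^n\phi_{ik_i}(|x_i|). \tag{2}
$$

These are exactly the programs (19) of [5].

## 3 Z-functions and supersolutions

Let $h$ be a function on a box $[a,b]$ of the following form: a smooth function whose gradient is a Z-function, plus a sum of continuous, piecewise smooth functions of one variable each. Both $\varphi$ on $[\ell,u]$ and $g_C$ on $B_C$ have this form.

Let $D_i^+h$ and $D_i^-h$ be the right and left partial derivatives. We put $D_i^+h(x)=+\infty$ if $x_i=b_i$, and $D_i^-h(x)=-\infty$ if $x_i=a_i$. For a feasible direction $v$,

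$$
h'(x;v)=\sum_{i:\,v_i>0}v_i\,D_i^+h(x)+\sum_{i:\,v_i<0}v_i\,D_i^-h(x).
$$

Hence $x$ is d-stationary, meaning that $h'(x;v)\ge0$ for all feasible $v$, if and only if

$$
D_i^-h(x)\le0\le D_i^+h(x)\qquad\text{for all } i\in[n].
$$

We say *stationary* for short. We call $x$ a *supersolution* if $D_i^+h(x)\ge0$ for all $i$. For example, $b$ is a supersolution if it is finite.

The Z-property is used through the following fact:

$$
y\le x\ \text{ and }\ y_i=x_i\quad\Longrightarrow\quad D_i^\pm h(y)\ge D_i^\pm h(x). \tag{3}
$$

Indeed, the separable terms contribute equally to the two sides, and the partial derivative of the smooth term is nonincreasing in the other variables.

The first lemma restates (A2) in terms of cells.

**Lemma 1** *Assume (A1) and (A2), and let $C=I_1\times\dots\times I_n$ be a cell.*

*(a) $g_C\ge\varphi$ on $B_C$, with equality on $C$.*

*(b) If $y\in B_C$ and $y_i<\sup I_i$, then $D_i^+\varphi(y)\ge\partial_i g_C(y)$.*

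**Proof** Part (a) follows from the first two conditions in (A2). For (b), if $I_i\subseteq[0,\infty)$, the right derivative of $t\mapsto f_i(|t|)$ at $y_i$ is $\phi_{ik}'(y_i)$ for some $k\le k_i$. If $I_i\subseteq(-\infty,0]$, it is $-\phi_{ik}'(|y_i|)$ for some $k\ge k_i$. In both cases the ordering of the slopes gives the claim. ∎

## 4 A synopsis and related literature

Let $S\subseteq[n]$, and let $x\in[\ell,u]$ satisfy $x_i\ge0$ for $i\in S$ and $x_i\le0$ for $i\notin S$. We say that $S$ is *compatible* with $x$. Define the cell $C(x,S)$ as follows. Its $i$-th factor is the leftmost piece containing $x_i$ among the pieces of $[0,u_i]$ if $i\in S$, and among the pieces of $[\ell_i,0]$ if $i\notin S$. Also let

$$
E(x,S)\triangleq\{\,i\in S : x_i=0,\ D_i^-\varphi(x)>0\,\}.
$$

In this notation, the *two-loop algorithm* (Algorithms I and II of [5]) starts with $S=[n]$ and runs as follows.

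- The inner loop replaces $x$ by the componentwise least stationary point of (2) for $C=C(x,S)$, until $x$ no longer changes.
- The outer loop then stops if $E(x,S)=\emptyset$. Otherwise it deletes $E(x,S)$ from $S$ and restarts the inner loop.

Denote the successive results of the inner loop by $x^1,x^2,\dots,x^*$. The first of these is a stationary point of $\varphi$ on $[0,u]$. No starting point for computing it is specified in [5]. We allow either to start at $x=u$ or to take any such point $x^1$ as given.

The main theorem of [5], stated there as Theorems 16 and 17, makes three assertions.

- **(T1)** The algorithm is well defined and finds a stationary point $x^*$ of (1) by solving at most $2+2\sum_i(K_i+1)$ subproblems (2).
- **(T2)** If $\theta$ and all $\phi_{ik}$ are quadratic and the bounds are finite, each subproblem takes $O(n^3)$ operations. The total is $O(n^4)$ when the $K_i$ are bounded.
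- **(T3)** $\varphi(x^1)\ge\varphi(x^2)\ge\dots\ge\varphi(x^*)$.

We prove (T1) in Sect. 5.2 and (T2) in Sect. 6. Assertion (T3) is proved in corrected form in Sect. 5.2 and refuted in its original form in Sect. 5.3.

### 4.1 Related literature

The closest work is [5] itself. The subproblems, the update of the signs, and the count of leftward moves all come from there. Supersolutions also appear there, as the elements of the sets $\mathcal Z_S$ and $\mathcal Z_S^\kappa$, following [7, 9]. Those sets change with the signs and the pieces, so membership has to be established again after each change. The proof of (T1) in [5] passes through its Propositions 7, 8, 13 and 14, Corollary 9, Lemmas 10 and 12, and Theorems 11 and 15. It also invokes the theory of M-functions and a least-element theorem from [7]. We use none of these results, and work with one fixed set, the supersolutions of (1).

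Descending from a supersolution is a classical idea, familiar from Perron's method and from Tarski's theorem [10]. The method of Sect. 6 belongs to the pivoting tradition of [2, 3, 7]. Pang and Han [8] discuss $O(n^3)$ pivoting for classes of convex quadratic programs with bounded variables. Besting, Hoefer and Huth [1] use a related monotone sweep across breakpoints to compute least clearing states of financial networks. The follow-up paper [6] studies paths of stationary points of the capped $\ell_1$-problem. We know of no earlier simplification of the proof in [5].

## 5 The linear-step algorithm

We merge the two loops and leave the choice of the subproblem solution open.

> **Algorithm A**
>
> **Initialization.** Let $x=u$ and $S=[n]$. Alternatively, let $x$ be any supersolution of (1) and $S$ any compatible set.
>
> **General iteration.** Let $C=C(x,S)$, and choose a stationary point $y\le x$ of (2). If $C(y,S)=C$, then stop with output $y$ when $E(y,S)=\emptyset$, and otherwise delete $E(y,S)$ from $S$. Replace $x$ by $y$ and repeat.

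If some $u_i$ is infinite, we regard it as a member of the last piece and put $\varphi(u)=g_C(u)=\infty$. Two ways of choosing $y$ are of interest.

- **Rule L:** $y$ is the least stationary point of (2).
- **Rule D:** $y$ satisfies $g_C(y)\le g_C(x)$.

### 5.1 Existence of the next iterate

**Proposition 2** *Assume (A1) and (A2), and let $C$ be a cell.*

*(a) If $x\in C$ is a supersolution of (1), then it is a supersolution of (2), and (2) has a stationary point $y\le x$ with $g_C(y)\le g_C(x)$.*

*(b) Problem (2) has a least stationary point.*

**Proof** Write $g=g_C$. Since $\theta$ is strongly convex and $g-\theta$ is Lipschitz, $g$ is coercive on $B_C$. Let $z$ be a supersolution of (2), and let $y$ minimize $g$ over $\{v\in B_C:v\le z\}$. Then $D_i^-g(y)\le0$ for all $i$. Moreover $D_i^+g(y)\ge0$, by minimality if $y_i<z_i$ and by (3) if $y_i=z_i$. Thus

$$
\text{below every supersolution } z \text{ of (2) lies a stationary point } y \text{ with } g(y)\le g(z). \tag{4}
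$$

By Lemma 1(a), $D_i^+g(x)\ge D_i^+\varphi(x)$ for $x\in C$. Together with (4), this proves (a).

For (b), the set $\Sigma$ of stationary points is closed and contains the minimizers of $g$. It is also bounded. Indeed, each $y\in\Sigma$ satisfies $\nabla g(y)^\top y\le0$ because $0\in B_C$, so

$$
\sigma\|y\|^2\le(\nabla\theta(y)-\nabla\theta(0))^\top y\le(L+\|\nabla\theta(0)\|)\,\|y\|,
$$

where $\sigma$ is the modulus of strong convexity and $L$ is a Lipschitz constant of $g-\theta$. Let $w$ minimize the sum of the coordinates over $\Sigma$. For any $v\in\Sigma$, the componentwise minimum $\min(v,w)$ is a supersolution by (3). By (4), some $y\in\Sigma$ lies below it. The choice of $w$ forces $y=w$, and therefore $w\le v$. ∎

### 5.2 Linear-step complexity

**Theorem 3** *Assume (A1) and (A2). At every iteration of Algorithm A, each of Rules L and D can be satisfied. However $y$ is chosen, the algorithm stops at a stationary point of (1) after at most*

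$$
N\triangleq1+\sum_{i=1}^n(2K_i+1)
$$

*iterations. Under Rule D, $\varphi$ is nonincreasing along the iterates.*

**Proof** *Step 1: the invariant.* Suppose that $x$ is a supersolution of (1), or that $x=u$. Then Proposition 2 supplies a point $y\le x$ for either rule. We claim that every stationary point $y\le x$ of (2) is again a supersolution of (1).

- If $y_i<x_i$, then $D_i^+\varphi(y)\ge\partial_ig_C(y)\ge0$, by Lemma 1(b) and the stationarity of $y$.
- If $y_i=x_i$, then either $y_i=u_i$ and $D_i^+\varphi(y)=\infty$, or (3) gives $D_i^+\varphi(y)\ge D_i^+\varphi(x)\ge0$.

By induction, the algorithm is well defined and every computed point is a supersolution of (1).

*Step 2: the count.* Since $x$ only decreases and $S$ only shrinks, the $i$-th factor of $C(x,S)$ can only move to the left. It does so at most $2K_i+1$ times. Every iteration that does not stop changes the cell, so there are at most $N$ iterations.

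*Step 3: the output.* At termination, $C(y,S)=C=I_1\times\dots\times I_n$ and $E(y,S)=\emptyset$. By Step 1, it remains to show that $D_i^-\varphi(y)\le0$. If $y_i$ is not the left end of $I_i$, then $D_i^-\varphi(y)=\partial_ig_C(y)\le0$. If it is the left end, the leftmost choice of $I_i$ leaves two possibilities. Either $y_i=\ell_i$, and then $D_i^-\varphi(y)=-\infty$. Or $y_i=0$ and $i\in S$, and then $D_i^-\varphi(y)\le0$ because $i\notin E(y,S)$.

*Step 4: descent.* Under Rule D, Lemma 1(a) gives $\varphi(y)\le g_C(y)\le g_C(x)=\varphi(x)$. ∎

We now read off the theorem of [5]. For Algorithm A, let $x^1,x^2,\dots,x^*$ be the points $y$ at which $C(y,S)=C$, preceded by $x^1$ if that point is given. By Steps 1 and 3, each is stationary for $\varphi$ on the current box $B_C$.

**Corollary 4** *Under (A1) and (A2), assertion (T1) holds for the two-loop algorithm, and (T3) holds for it if every $g_C$ is convex. For Algorithm A with Rule D, both (T1) and (T3) hold without any convexity of $g_C$.*

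**Proof** A given point $x^1$ is a supersolution of (1). If $E(x^1,[n])$ is empty, it is stationary. Otherwise we start Algorithm A from $x^1$ and $S=[n]\setminus E(x^1,[n])$.

For either start, the two-loop algorithm is Algorithm A with Rule L, with one difference. When $C(y,S)=C$ but $y\ne x$, it solves the same subproblem once more, and obtains $y$ again, before it examines $E(y,S)$. This happens at most once for each of the at most $n+1$ sets $S$. The number of subproblems is therefore at most

$$
N+n+1=2+2\sum_{i=1}^n(K_i+1).
$$

If $g_C$ is convex, its stationary points are minimizers, so Rule L is a case of Rule D. The remaining claims follow from Theorem 3. ∎

The convex case includes all piecewise affine regularizers satisfying (A2), such as the $\ell_1$- and capped $\ell_1$-functions.

### 5.3 Least solutions need not give descent

The proof of (T3), in Step 4 of [5, Theorem 15], appeals to the optimality of the least stationary point of (2). When (2) is nonconvex, that point need not be optimal, and (T3) can fail.

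**Example 5** On $[-6,6]^2$, let

$$
\theta(x)=3(x_1-x_2-9)^2+3(x_2+6)^2,\qquad f_1(s)=\min(s,1),\qquad f_2(s)=\min(48s-4s^2,\,140),
$$

for $0\le s\le6$. The breakpoints are $\xi_{11}=1$ and $\xi_{21}=5$. All the assumptions of [5, Theorems 16 and 17] hold.

On $[0,6]^2$ we have $\partial_1\theta\le-18$ and $\partial_2\theta\ge54$. Hence the only stationary point of $\varphi$ on this box is $x^1=(6,0)$, with $\varphi(x^1)=136$. Since $D_2^-\varphi(x^1)=54-48>0$, the index $2$ leaves $S$.

The next subproblem has objective $\theta(x)+1-48x_2-4x_2^2$ on $[0,6]\times[-6,0]$. Its gradient vanishes at $z=(3,-6)$. Every stationary point has $x_2\ge-6$ and $x_1=\min(6,x_2+9)\ge3$, so $z$ is the least one. The following subproblem has objective $\theta+141$, whose only stationary point is $z$. The two-loop algorithm therefore stops at $x^*=z$, with

$$
\varphi(x^*)=141>136=\varphi(x^1).
$$

## 6 The quadratic case

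### 6.1 A finite-step algorithm

Consider, on a bounded box $[a,b]$, the function

$$
h(x)=\tfrac12x^\top Qx+q^\top x+\sum_{i=1}^n\rho_i(x_i). \tag{5}
$$

Here $Q$ is symmetric with nonpositive off-diagonal entries, and need not be definite. Each $\rho_i$ is continuous, and is quadratic on each of finitely many closed intervals (pieces) that subdivide $[a_i,b_i]$. Let $M$ be the total number of pieces.

We use three standard facts of matrix theory (see, e.g., [3]).

- A *Stieltjes* matrix, that is, a symmetric positive definite matrix with nonpositive off-diagonal entries, has a nonnegative inverse.
- A symmetric bordering of a positive definite matrix by one row and column is positive definite if the Schur complement is positive.
- The inverse of a positive definite matrix can be updated in $O(n^2)$ operations when an index is added or deleted.

At a point $x$, take for each $j$ the leftmost piece containing $x_j$, and let $\lambda_j$ be its left end. Let $g$ be the quadratic function that agrees with $h$ on the product of these pieces. Its Hessian $H$ is $Q$ plus a diagonal matrix.

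> **Algorithm B**
>
> **Initialization.** Let $x$ be a supersolution for $h$, and let $\alpha=\emptyset$.
>
> **General iteration.** Stop if $D_i^-h(x)\le0$ for all $i$. Otherwise choose $i$ with $D_i^-h(x)>0$. Let $d_i=1$, $d_\alpha=-H_{\alpha\alpha}^{-1}H_{\alpha i}$, and $d_j=0$ for all other $j$. Follow $x(t)\triangleq x-td$ up to the first $\tau>0$ at which a moving coordinate $x_j(\tau)$ reaches $\lambda_j$, or $\partial_ig(x(\tau))=0$. If the former occurs, delete from $\alpha$ all $j$ with $x_j(\tau)=\lambda_j$. If not, add $i$ to $\alpha$. Replace $x$ by $x(\tau)$ and repeat.

**Proposition 6** *For a function (5), Algorithm B stops after at most $2M$ moves and $O(Mn^2)$ operations. Each move decreases $h$. The output is the greatest stationary point that lies below the initial point.*

**Proof** *Step 1: the invariant.* We show by induction that:

- $x$ is a supersolution;
- for $j\in\alpha$, the coordinate $x_j$ is interior to its piece and $\partial_jg(x)=0$;
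- $H_{\alpha\alpha}$ is positive definite, and hence Stieltjes.

If these hold, then $i\notin\alpha$, $d\ge0$, and $0<\tau\le x_i-\lambda_i$. Along the move,

$$
\partial_jg(x(t))=0\quad(j\in\alpha),\qquad \partial_ig(x(t))=D_i^-h(x)-ts>0\quad(0\le t<\tau), \tag{6}
$$

where $s=H_{ii}-H_{i\alpha}H_{\alpha\alpha}^{-1}H_{\alpha i}$. Thus $h$ decreases. A coordinate $j$ that moves has $D_j^+h(x(\tau))=\partial_jg(x(\tau))\ge0$, and (3) covers the other coordinates. So $x(\tau)$ is a supersolution. If $i$ joins $\alpha$, then $s>0$ by (6), so the enlarged matrix is positive definite. This completes the induction, and the stopping test shows that the output is stationary.

*Step 2: the count.* At most $M$ moves bring a coordinate down to the left end of a piece. Every other move adds an index to $\alpha$. That index stays in $\alpha$ until its coordinate reaches the left end of the current piece, so there are at most $M$ additions and at most $M$ deletions. If we maintain $H_{\alpha\alpha}^{-1}$, each move, addition and deletion costs $O(n^2)$ operations.

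*Step 3: no stationary point is passed.* Let $w\le x$ be stationary. We show that $w\le x(\tau)$. Put

$$
t=\min(\tau,\,x_i-w_i),\qquad e=w-x(t),\qquad J=\{j:e_j>0\}.
$$

Then $J\subseteq\alpha$. For $j\in J$ we have $\lambda_j<w_j\le x_j$, so $\partial_jg(w)=D_j^-h(w)\le0$. The sign pattern of $H$ and (6) now give

$$
H_{JJ}\,e_J\le(He)_J=\nabla_Jg(w)-\nabla_Jg(x(t))\le0.
$$

Since $H_{JJ}^{-1}\ge0$, the set $J$ must be empty, that is, $w\le x(t)$. If $t<\tau$, then $w_i=x_i(t)$, and (3) and (6) give $D_i^-h(w)\ge D_i^-h(x(t))>0$. This contradicts the stationarity of $w$. Hence $t=\tau$. ∎

### 6.2 Strong polynomiality

**Theorem 7** *Let $\theta$ be quadratic with a Stieltjes Hessian, and let $\ell$ and $u$ be finite.*

*(a) Suppose that (A2) holds with quadratic functions $\phi_{ik}$. Under either Rule L or Rule D, each subproblem (2) can be solved in $O(n^3)$ operations, using linear equations defined by principal submatrices of $\nabla^2g_C$. In particular, (T2) holds.*

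*(b) Suppose only that each $f_i$ is continuous and piecewise quadratic with $K_i+1$ pieces. Then a stationary point $x^1$ of $\varphi$ on $[0,u]$ can be computed in $O\big(n^2\sum_i(K_i+1)\big)$ operations. Within the same bound, one can compute from any such $x^1$ a stationary point $x^*\le x^1$ of (1) with $\varphi(x^*)\le\varphi(x^1)$. The bound is $O(n^3)$ when the $K_i$ are bounded.*

**Proof** (a) The function $g_C$ on $B_C$ has the form (5) with $M=n$. For Rule D, run Algorithm B from the current iterate, which is a supersolution of (2) by Proposition 2(a). For Rule L, run it on $z\mapsto g_C(-z)$, which has the same Hessian, starting from the top corner of $-B_C$. By Proposition 6, the negative of the output is the least stationary point of (2). Corollary 4 then gives the total of $O(n^4)$ operations.

(b) The function $\varphi$ itself has the form (5), with $M\le2\sum_i(K_i+1)$. Algorithm B on $[0,u]$, started at $u$, yields a point $x^1$. Any such point is a supersolution of (1). Algorithm B on $[\ell,u]$, started at $x^1$, yields $x^*$. ∎

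Since part (b) does not require (A2), it applies directly to the SCAD, MCP and capped $\ell_1$ regularizers.
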